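# The limits of adaptive tie-breaking in quantile optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu & Ryzhov (2026) characterized the semidiscrete transport plans that minimize a quantile of the cost. We ask how well this objective can be met when $N$ i.i.d. customers are assigned, one at a time, to $K$ facilities with exact quotas. Regret is the expected excess, capped at one, of the realized quantile over the best quantile in hindsight. For a fixed instance satisfying the density assumptions of Zhu and Ryzhov, following any fixed plan incurs regret $\Omega(N^{-1/2})$, and we determine how far adaptive policies can improve on this. If the binary dual solution is unique up to translation, the optimal regret is $\Theta(1/N)$, or exponentially small when that solution selects a single facility. Otherwise it is $\Theta(N^{-1/2})$. One policy attains both polynomial rates without knowing the distribution. For Euclidean partitioning of a convex planar region with density bounded above and below, the same uniqueness condition separates $O(1/N)$ from $\Theta(N^{-1/2})$. For a family of instances on a line, the $N^{-1/2}$ lower bound holds even with a unique dual solution, provided $K^4/N\to\infty$.

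## 1 Introduction

Semidiscrete optimal transport divides a population of customers among finitely many facilities in prescribed shares. Zhu & Ryzhov (2026) introduced a version of this problem that minimizes the $\alpha$-quantile of the cost. Their optimal plan is described by a threshold $t^*$, a binary vector $\psi^*$, and a randomized tie-breaking rule. They estimate these objects from $N$ samples and give guarantees of order $N^{-1/2}$.

Such a plan assigns each customer independently, so it meets the shares only on average. Suppose that $N$ customers arrive in sequence and the shares must be met exactly. The best quantile achievable in hindsight is then, up to rounding of the shares, the sample average approximation (SAA) value $\hat t$ of Zhu and Ryzhov. Its fluctuation around $t^*$ comes from the customers themselves, and no assignment can do better than $\hat t$. What an assignment policy controls is the gap between its realized quantile and $\hat t$. We determine how small this regret can be.

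The closest literature is on online resource allocation. For additive objectives with finitely many customer types, Jasin & Kumar (2012) obtained bounded total regret under a nondegeneracy condition. Arlotto & Gurvich (2019), Bumpensanti & Wang (2020) and Vera & Banerjee (2021) showed that the condition is unnecessary, and Balseiro & Xia (2022) did the same for a max-min objective. On our scale, these are bounds of order $1/N$. With continuous rewards, a logarithmic factor typically appears (Lueker 1998), and polynomial losses occur when the distribution is thin near a decision threshold (Besbes et al. 2025, Zhang 2026). Non-additive concave objectives are treated by Agrawal & Devanur (2015) and Ma et al. (2022), but a quantile is not of that form. We know of no earlier regret bounds for the present problem.

The quantile objective behaves differently from these models. Continuous costs produce no logarithmic factor, while degeneracy forces regret $N^{-1/2}$ even with two facilities and independent uniform costs. Call the level $\alpha$ *regular* if $\psi^*$ is unique up to translation, and *critical* otherwise. The analysis has three steps:

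1. We show that, at a critical level, the policy must guess whether certain costs will fall below the final quantile. Either guess can be made wrong by later arrivals. Bounding regret through two plausible futures is a familiar idea (Arlotto & Gurvich 2019, Besbes et al. 2025). Here the futures move the quantile and the binding dual solution together.
2. We construct a policy that sets aside customers whose costs are near the estimated threshold and sends them to facilities chosen using the family of dual solutions. The other customers restore the quotas, through the re-solving method of Vera & Banerjee (2021).
3. We construct a second policy, which raises its threshold when it falls behind. It supplies the upper bound in geometric configurations that our analysis of the first policy does not cover.

This yields the following results. 1) Under the density assumptions of Zhu and Ryzhov, the optimal regret is $\Theta(N^{-1/2})$ at critical levels, and $\Theta(1/N)$ or exponentially small at regular levels. Fixed plans incur $\Omega(N^{-1/2})$ in every case (Theorem 3.3). 2) Under weaker assumptions, every exponent between $1/2$ and $1$ occurs (Example 3.2). 3) For Euclidean costs on a convex planar region with density bounded above and below, regret $O(1/N)$ is attainable exactly at regular levels (Theorem 4.1). 4) The improvement at regular levels is not uniform in the number of facilities (Theorem 4.2). Except in that last result, the instance is fixed as $N$ grows.

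## 2 Modeling and analysis

Fix $K\ge2$, a probability vector $p$ with positive entries, and $\alpha\in(0,1)$. A customer $X$ has finite costs $C_k=c(X,k)$ for $k\in[K]=\{1,\dots,K\}$. For $A\subseteq[K]$, write $c_A(x)=\min_{k\in A}c(x,k)$, $C_A=c_A(X)$ and $p(A)=\sum_{k\in A}p_k$, with $c_\emptyset=\infty$.

Customers $X^1,\dots,X^N$ are independent copies of $X$, with costs $C^n_k$. The quotas are nonnegative integers $b_k$ with $\sum_kb_k=N$ and $|b_k-Np_k|\le1$. A *policy* chooses $Y^n\in[K]$ using $X^1,\dots,X^n$ and independent randomness, and sends exactly $b_k$ customers to facility $k$. Put
$$r=\lceil\alpha N\rceil,\qquad M(t)=\#\{n:C^n_{Y^n}\le t\},\qquad T=\min\{t:M(t)\ge r\}.$$
Thus $T$ is the realized $\alpha$-quantile. Let $\hat t$ be its minimum over all assignments of the same customers that meet the quotas.

The *regret* of a policy is $\mathbb E\min\{T-\hat t,1\}$. The cap allows heavy-tailed costs and does not affect rates when costs are bounded. Let $R_N$ be the infimum of the regret over all policies, including those that know the law of $X$.

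Throughout, $N$ is sufficiently large. The constants $a,D>0$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend on the instance but not on $N$.

Section 2.1 expresses the performance of a policy in terms of dual solutions. Sections 2.2 and 2.3 derive lower bounds.

### 2.1 Tight sets and the hindsight optimum

A *plan* is a joint law of $(X,Y)$ with $Y\sim p$. By Zhu & Ryzhov (2026, Section 2), or directly by the max-flow min-cut theorem, the maximum of $P(c(X,Y)\le t)$ over plans is attained and equals
$$\alpha^*(t)=\min_{A\subseteq[K]}g_A(t),\qquad g_A(t)=P(C_A\le t)+p(A^c).\tag{1}$$
Let $\alpha^*(t^*)=\alpha$. We call $A$ *tight* if $g_A(t^*)=\alpha$, and write $\mathcal L$ for the family of tight sets. Their indicator vectors are the dual solutions $\psi^*$ of Zhu and Ryzhov, with $\psi\equiv0$ and $\psi\equiv1$ identified. The level is *regular* if $|\mathcal L|=1$ and *critical* otherwise.

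We use two sets of conditions. The second is the hypothesis of Theorem 3.4 of Zhu & Ryzhov (2026).

**Assumption A.** Each $C_k$ has a bounded density. For each tight $A$, the density of $C_A$ is bounded away from zero near $t^*$.

**Assumption B.** Each $C_k$ has a bounded density, and $(C_1,\dots,C_K)$ has a density bounded away from zero near $(t^*,\dots,t^*)$.

Under Assumption B, the set $\{k:C_k<t^*\}$ takes every value with positive probability. Moreover, for some $\varepsilon>0$, every $k$ and every interval $J\subseteq[t^*-\varepsilon,t^*+\varepsilon]$,
$$P(C_k\in J,\ C_j>t^*+\varepsilon\text{ for all }j\ne k)\ge a|J|.\tag{2}$$
In particular, Assumption B implies Assumption A. *Assumption A is in force throughout Sections 2 and 3.*

Write $\chi_A=1\{C_A\le t^*\}$. The following is the usual uncrossing property of minimum cuts.

**Lemma 2.1.** *If $A$ and $B$ are tight, so are $A\cup B$ and $A\cap B$. Moreover, $\chi_{A\cap B}=\chi_A\chi_B$ almost surely, and $P(\chi_A\ne\chi_B)=p(A\triangle B)$.*

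**Proof:** We have $\chi_{A\cup B}=\chi_A+\chi_B-\chi_A\chi_B$ and $\chi_{A\cap B}\le\chi_A\chi_B$. Hence $g_{A\cup B}(t^*)+g_{A\cap B}(t^*)\le2\alpha$. Each term is at least $\alpha$, so equality holds throughout. Finally, $P(\chi_A\ne\chi_B)=\mathbb E(\chi_{A\cup B}-\chi_{A\cap B})=p(A\triangle B)$. ∎

Let $A_0$ and $A_1$ be the smallest and largest tight sets. Since $g_\emptyset=1$, the set $A_0$ is nonempty.

The sample version of (1) is
$$H(t)=\min_AH_A(t),\qquad H_A(t)=\#\{n:C_A^n\le t\}+b(A^c).\tag{3}$$
By max-flow min-cut, $H(t)$ is the largest $M(t)$ achievable in hindsight. Therefore
$$\hat t=\max_A\hat t_A,\qquad\text{where }\hat t_A=\inf\{t:H_A(t)\ge r\}.$$
When $b=Np$, this is exactly the SAA estimator of Zhu and Ryzhov. For tight $A$, the value $\hat t_A$ is the order statistic of $C_A^1,\dots,C_A^N$ of rank $i_A=r-b(A^c)\ge1$.

Define the *loss* of sending $x$ to $k$, relative to $A$ and $t$, by
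$$\ell_A(x,k,t)=1\{c_A(x)\le t\}+1\{k\notin A\}-1\{c(x,k)\le t\}\in\{0,1,2\}.$$
Summing over the customers gives, for every $A$ and $t$,
$$M(t)=H_A(t)-L_A(t),\qquad L_A(t)=\sum_n\ell_A(X^n,Y^n,t).\tag{4}$$

Let $\bar f\ge1$ bound the densities of all $C_A$ with $A\neq\emptyset$. Choose $\underline f,\delta_0,\gamma>0$ so that $\underline f\delta_0\le2\gamma$ and the following hold. For tight $A$, the density of $C_A$ is at least $\underline f$ within $\delta_0$ of $t^*$. For all other $A$, we have $g_A(t^*-\delta_0)\ge\alpha+2\gamma$. Hoeffding's inequality, applied at $t^*\pm\delta$, gives
$$P(|\hat t-t^*|>\delta)\le De^{-aN\delta^2},\qquad 0\le\delta\le\delta_0.\tag{5}$$
It also shows that, with probability at least $1-De^{-aN}$,
$$H_A(t^*-\delta_0)\ge r+\gamma N\qquad\text{for all }A\notin\mathcal L.\tag{6}$$

Losses relative to the set that determines $\hat t$ translate into regret.

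**Lemma 2.2.** *Let $A$ be tight and let $j$ be a positive integer. If $P(\hat t=\hat t_A,\ L_A(T)\ge j)\ge\eta>0$, then the regret is at least $\eta^2j/(4\bar fN)$.*

**Proof:** On this event, (4) gives $H_A(T)\ge r+j$. Apply the distribution function of $C_A$ to the sample, obtaining uniform order statistics $U_{(i)}$. Then $T-\hat t\ge(U_{(i_A+j)}-U_{(i_A)})/\bar f$. The numerator has the law of $U_{(j)}$. Markov's inequality for a binomial count gives $P(U_{(j)}\le\eta j/(2N))\le\eta/2$. Thus $T-\hat t\ge\eta j/(2\bar fN)$ with probability at least $\eta/2$. ∎

### 2.2 Lower bounds at critical levels

For tight $A$, let
$$I_A(x,t)=1\{c_A(x)\le t<c_{A_0}(x)\}.$$
The obstruction at critical levels comes from two inequalities:
$$\begin{aligned}\ell_A(x,k,t)&\ge I_A(x,t)&&\text{if }k\notin A\setminus A_0,\\ \ell_{A_0}(x,k,t)&\ge1-I_A(x,t)&&\text{if }k\in A\setminus A_0.\end{aligned}\tag{7}$$
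For the first, suppose $I_A(x,t)=1$. Then $c_A(x)\le t$, and either $k\notin A$, or $k\in A_0$ and $c(x,k)>t$. The second follows from $c(x,k)\ge c_A(x)$. Only the inclusion $A_0\subseteq A$ was used.

By (7), choosing whether to use a facility in $A\setminus A_0$ amounts to guessing $I_A(x,T)$ before $T$ is known. Call $x$ *$\delta$-conflicted* if, for some tight $A$, the function $I_A(x,\cdot)$ is not constant on $[t^*-\delta,t^*+\delta]$. Let $\kappa(\delta)$ be the probability that $X$ is $\delta$-conflicted.

For $W>1$, put
$$J_+=[t^*+\delta,t^*+W\delta],\qquad J_-=[t^*-W\delta,t^*-\delta].$$
Let $\kappa_W(\delta)$ be the probability that, for some tight $A$, the function $I_A(X,\cdot)$ is identically $0$ on one of these intervals and identically $1$ on the other. Clearly $\kappa_W(\delta)\le\kappa(\delta)\le2K\bar f\delta$. Both quantities vanish at regular levels.

**Theorem 2.1.** *Under Assumption A, there are $W>1$ and $a,D>0$ such that*
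$$R_N\ge a\,\kappa_W(N^{-1/2})-D/N.$$

The proof is in the Appendix. It applies even if the policy sees the whole first half of the customers before assigning any of them, and then sees the whole second half.

### 2.3 Lower bounds at regular levels

A policy is *static* if it draws proposals independently from the conditional law of $Y$ given $X^n$ under a fixed plan, and follows each proposal whenever that facility has room. It may treat the remaining customers in any way. This includes the tie-breaking rule of Zhu and Ryzhov with exactly known parameters.

**Proposition 2.1.** *Suppose Assumption A holds and $\mathcal L=\{A\}$.*

1. *If $P(C_A<t^*<C_k)>0$ for every $k\in A$, then $R_N\gtrsim1/N$.*
2. *If $P(C_k<t^*<C_{A\setminus\{k\}})>0$ for some $k\in A$, then every static policy has regret $\gtrsim N^{-1/2}$.*

**Proof:** Fix a small $\varepsilon>0$ and let $J=[t^*-\varepsilon,t^*+\varepsilon]$. By (5) and (6), with probability tending to one, $\hat t=\hat t_A$ and $|\hat t-t^*|\le\varepsilon/2$. On this event, either $T\in J$ or $T-\hat t\ge\varepsilon/2$. By Lemma 2.2, it suffices to show that $\inf_JL_A\ge j$ with probability bounded away from zero, where $j=1$ in part 1 and $j\asymp\sqrt N$ in part 2.

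For part 1, the quotas determine $Y^N$ before $X^N$ is seen. For every $k$, there is positive probability that $\ell_A(X^N,k,\cdot)\ge1$ on $J$. This follows from the hypothesis if $k\in A$, and from $P(C_A<t^*)>0$ otherwise.

For part 2, the central limit theorem shows that, with probability bounded away from zero, facility $k$ receives at least $b_k$ of the first $N-\lceil\sqrt N\rceil$ proposals. It is then full. With probability tending to one, at least $a\sqrt N$ of the remaining customers satisfy $C_k<t^*-\varepsilon$ and $C_{A\setminus\{k\}}>t^*+\varepsilon$. Each has positive loss throughout $J$ at every facility other than $k$. ∎

## 3 Algorithms and performance guarantees

Section 3.1 gives a policy that does not know the law of $X$. Section 3.2 gives two further guarantees for a known law, and Section 3.3 combines the bounds.

### 3.1 Learning to break ties

Let $h_n=n^{-1/4}$. For $n\ge2$, let $g_A^n$ be the empirical version of $g_A$ based on $X^1,\dots,X^{n-1}$, and set
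$$\tau_n=\min\{t:\min_Ag_A^n(t)\ge\alpha\},\qquad\mathcal L_n=\{A\ne\emptyset:g_A^n(\tau_n)\le\alpha+h_n\}.$$
Take $\tau_1=0$. Take $\mathcal L_n=\{[K]\}$ if $n=1$ or if the displayed family is empty.

Customer $n$ is *borderline* if $|C_k^n-\tau_n|\le h_n$ for some $k$, and *ordinary* otherwise. For a borderline customer, select a set of least cardinality among those $A\in\mathcal L_n$ with $C_A^n\le\tau_n$. If there is none, select a set of least cardinality in $\mathcal L_n$. The customer's *target* $k_n$ is its cheapest facility in the selected set.

Each customer now receives a type $\nu_n$ and an artificial reward $w$:

- An ordinary customer has type $S_n=\{k:C_k^n\le\tau_n\}$, with $w(S_n,k)=1\{k\in S_n\}$.
- A borderline customer has type $k_n$, with $w(k_n,k)=2\cdot1\{k=k_n\}$.

Types do not depend on previous assignments.

The policy sends a borderline customer to its target if there is room, and otherwise to any facility with room. For an ordinary customer, let $q^n$ be the empirical distribution of $\nu_1,\dots,\nu_n$, let $b^n$ be the remaining quotas, and solve
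$$\max_{\mu\ge0}\sum_{\nu,k}w(\nu,k)\mu_{\nu k}\quad\text{subject to}\quad\sum_k\mu_{\nu k}=(N-n+1)q^n_\nu,\quad\sum_\nu\mu_{\nu k}=b_k^n.\tag{8}$$
The customer goes to a facility maximizing $\mu_{\nu_nk}$. This maximum is positive, so the facility has room.

Our guarantee requires that, for all intervals $J$ in a neighborhood of $t^*$,
$$P(C_{A_0}=C_{A_1}\in J)\ge a|J|.\tag{9}$$
At a regular level, (9) is part of Assumption A. Under Assumption B, it follows from (2).

**Theorem 3.1.** *Under Assumption A, this policy has regret $O(1/N)$ at a regular level. If (9) holds and $\kappa(\delta)\lesssim\delta^\beta$ for some $\beta\in[1,2)$, its regret is $O(N^{-\beta/2})$. In particular, (9) implies regret $O(N^{-1/2})$.*

The proof is in the Appendix. At a regular level, the cheapest facility in the tight set has zero loss for *every* threshold. Errors in estimating $t^*$ therefore do not accumulate.

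### 3.2 Policies for a known distribution

Condition (9) supplies customers whose assigned costs lie just above $t^*$, so that a small shortfall in $M(t^*)$ causes only a small increase in $T$. Without it, the assigned costs may have a gap there. The next result, proved in the Appendix, avoids a shortfall by raising the threshold in stages.

**Theorem 3.2.** *Under Assumption A alone, $R_N\lesssim N^{-1/2}$.*

When the only tight set is a single facility, even the loss from the last customer can be avoided.

**Proposition 3.1.** *Under Assumption A, if $\mathcal L=\{\{k\}\}$, then $R_N\le De^{-aN}$.*

**Proof:** For nonempty $B\subseteq[K]\setminus\{k\}$, the set $B\cup\{k\}$ is not tight, so $P(C_B\le t^*<C_k)>p(B)$. Hence, for some $\varepsilon>0$ and all such $B$,
$$P(C_B\le t^*-\varepsilon,\ C_k>t^*+\varepsilon)\ge(1+\varepsilon)p(B).$$
By max-flow min-cut, some randomized rule proposes each $j\ne k$ with probability $(1+\varepsilon)p_j$, and only to customers with $C_j\le t^*-\varepsilon$ and $C_k>t^*+\varepsilon$. Accept these proposals while there is room. Send everyone else to $k$, or to any facility with room if $k$ is full.

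With probability at least $1-De^{-aN}$, every $j\ne k$ receives at least $b_j$ proposals, and $|\hat t-t^*|\le\varepsilon$. On this event, $k$ never overflows and $L_{\{k\}}(\hat t)=0$. By (4), $T=\hat t$. ∎

### 3.3 Optimal rates

**Theorem 3.3.** *Suppose Assumption B holds.*

1. *At a critical level, $R_N\asymp N^{-1/2}$.*
2. *At a regular level with $|A_0|\ge2$, $R_N\asymp1/N$.*
3. *At a regular level with $|A_0|=1$, $R_N\le De^{-aN}$.*

*In cases 1 and 2, the policy of Section 3.1 attains the optimal order without knowing the law of $X$. In all three cases, every static policy has regret $\gtrsim N^{-1/2}$.*

**Proof:** The upper bounds follow from Theorem 3.1 and Proposition 3.1. In case 1, apply (2) with $k\in A_1\setminus A_0$ and $J=(t^*-\delta,t^*+\delta)$. On that event, $I_{A_1}(X,t)=1\{C_k\le t\}$ for $t\le t^*+\varepsilon$. Thus $\kappa_W(\delta)\gtrsim\delta$ for small $\delta$, and Theorem 2.1 applies. The remaining lower bounds follow from Proposition 2.1. ∎

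**Example 3.1.** Let $C_1,C_2$ be independent and uniform on $[0,1]$, and let $p=(13/16,3/16)$. On $[0,1]$, we have $\alpha^*(t)=\min\{2t-t^2,\ t+3/16\}$, and Assumption B holds at every level. All three regimes occur:

| Level $\alpha$ | Tight sets | Optimal regret |
|---|---|---|
| $\alpha<7/16$ or $\alpha>15/16$ | $\{1,2\}$ | $\Theta(1/N)$ |
| $\alpha=7/16$ or $\alpha=15/16$ | $\{1\}$ and $\{1,2\}$ | $\Theta(N^{-1/2})$ |
| $7/16<\alpha<15/16$ | $\{1\}$ | $O(e^{-aN})$ |

**Example 3.2.** Under Assumption A, intermediate rates also occur. Fix $\beta\in[1,2)$. Place facilities at $0$ and $10$ on a line, with distance as the cost, $p=(3/4,1/4)$ and $\alpha=1/2$. Let $X$ have density $1/4$ on $[0,2]$ and $\frac\beta4|x-11|^{\beta-1}$ on $[10,12]$. Then $t^*=1$, the tight sets are $\{1\}$ and $\{1,2\}$, and (9) holds. For small $\delta$, we have $\kappa(\delta)=\kappa_W(\delta)=\delta^\beta/2$. Theorems 2.1 and 3.1 give $R_N\asymp N^{-\beta/2}$.

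## 4 Application: geographical partitioning

Let $\mathcal X\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $c(x,k)=\|x-x_k\|_2$ for distinct $x_k\in\mathcal X$. For $K\ge3$, the cost vector lies on a two-dimensional surface, so Assumption B fails. Nevertheless, regularity still determines whether the square-root rate can be improved. The proofs for this section are in the Appendix.

**Theorem 4.1.** *In this setting, suppose $X$ takes values in $\mathcal X$ and has a density bounded above and away from zero there. At every critical level, $R_N\asymp N^{-1/2}$. At every regular level, the policy of Section 3.1 has regret $O(1/N)$. The latter order is optimal if $P(C_{A_0}<t^*<C_k)>0$ for all $k\in A_0$.*

A unique minimizer in (1) stays unchanged under small changes of $t$. Hence a critical level lies between any two regular levels with different tight sets. In the six-facility example of Zhu & Ryzhov (2026), the reported $\psi^*$ selects every facility at $\alpha=0.25$ and omits one at $\alpha=0.5$. If these numerical solutions are exact, that example has a critical level in $[0.25,0.5]$.

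One might hope to dismiss critical levels as exceptional. With many facilities, however, nearly tight sets cause the same difficulty. We show this on a line.

Let $F$ and $G$ be distribution functions of laws on $[0,1]$ with positive, continuously differentiable densities. Let $X\sim F$, and place facility $k$ at $-(k-1)/K$, so that $c(x,k)=x+(k-1)/K$. Define the shares and quotas by
$$p_1+\dots+p_k=G(k/K),\qquad b_1+\dots+b_k=\lfloor NG(k/K)\rfloor.$$

**Theorem 4.2.** *Suppose that, for some $t^\circ$, the function $y\mapsto F(t^\circ-y)+G(y)$ has minimum $\alpha\in(0,1)$ on $[0,1]$, attained at a unique point $y^\circ$. Suppose also that $y^\circ$ and $t^\circ-y^\circ$ lie in $(0,1)$. If $K=K_N$ and $K_N^4/N\to\infty$, then*
$$\liminf_{N\to\infty}\sqrt N\,R_N>0.$$

For example, take $F(x)=x$ and $G(y)=(y+y^2)/2$ on $[0,1]$. The hypothesis holds for every $\alpha\in(3/8,7/8)$, with $y^\circ=1/2$ and $t^\circ=\alpha+1/8$. For each fixed even $K$, all these levels are regular and satisfy Assumption A, so $R_N=O(1/N)$. Yet no policy improves on order $N^{-1/2}$ along any sequence with $N=o(K^4)$.

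## 5 Conclusion

Under the density assumptions of Zhu and Ryzhov, and in the planar setting of Theorem 4.1, uniqueness of the binary dual solution decides whether regret below order $N^{-1/2}$ is possible. When the solution is unique, regret $O(1/N)$ is attainable without prior knowledge of the distribution. When it is not, even full knowledge of the distribution cannot improve the square-root rate.

We have not optimized the dependence of the constants or the computation on $K$. Theorem 4.2 shows that some dependence of the constants is unavoidable. The optimal regret as a joint function of $K$ and $N$ remains open.

## 6 Appendix: proofs

### 6.1 Proof of Theorem 2.1

Put $\delta=N^{-1/2}$, and call the first $\lfloor N/2\rfloor$ customers the first half. The following lemma, proved in Section 6.6, says that the second half can make any tight set binding, on either side of $t^*$.

**Lemma 6.1.** *There are constants $W>3$ and $\eta>0$, and an event $E$ determined by the first half with $P(E)\ge3/4$, with the following property. For each tight $B$ and sign $\sigma$, there is an event $G_{B,\sigma}$ determined by the second half, with probability at least $\eta$, such that*
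$$\hat t=\hat t_B,\qquad 2\delta\le\sigma(\hat t-t^*)\le(W-1)\delta$$
*on $E\cap G_{B,\sigma}$, outside an event of probability $o(1)$.*

Choose a tight $A$ and a sign $\sigma$ for which
$$q=P\big(I_A(X,\cdot)=1\text{ on }J_\sigma\text{ and }I_A(X,\cdot)=0\text{ on }J_{-\sigma}\big)\ge2^{-K-1}\kappa_W(\delta).$$
If $Nq<200$, the theorem holds by the choice of $D$. Otherwise, Chebyshev's inequality shows that, with probability at least $3/4$, the first half contains at least $Nq/4$ such customers. This event and $E$ both occur with probability at least $1/2$.

If at least half of these customers are sent outside $A\setminus A_0$, then (7) gives $L_A\ge Nq/8$ throughout $J_\sigma$. Otherwise, it gives $L_{A_0}\ge Nq/8$ throughout $J_{-\sigma}$. Later assignments cannot reduce these losses.

Hence there are a deterministic pair $(B,\sigma')$ and an event $E'\subseteq E$, of probability at least $1/4$, on which $L_B\ge Nq/8$ throughout $J_{\sigma'}$. The event $E'$ is independent of the second half. By Lemma 6.1, with probability at least $\eta/5$,
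$$\hat t=\hat t_B\qquad\text{and}\qquad L_B\ge Nq/8\ \text{ on }[\hat t,\hat t+\delta].$$
If $P(T-\hat t>\delta)\ge\eta/10$, the regret is at least $\eta\delta/10\gtrsim q$. Otherwise, Lemma 2.2 applies with probability $\eta/10$ and $j=\lceil Nq/8\rceil$, and again the regret is $\gtrsim q$. ∎

### 6.2 Proof of Theorem 3.1

Let $q$ be the law of $\{k:C_k\le t^*\}$, viewed as a distribution on types with no mass on borderline types. Let $q_{\min}$ be its smallest positive entry, and put
$$\varepsilon=\min\{q_{\min}/(10K),\ \min_kp_k/2,\ \gamma/4\}.$$
At step $n$, write $m=N-n+1$, and let $Z^n$ be the vector of type counts of customers $n,\dots,N$. Call the step *good* if
$$|\tau_n-t^*|\le h_n/2,\qquad\mathcal L_n=\mathcal L,\tag{10}$$
$$\|q^n-q\|_1\le\varepsilon,\qquad\|Z^n/m-q\|_1\le\varepsilon,\qquad m\ge1/\varepsilon.\tag{11}$$

*Step 1: almost all steps are good.* The proof of (5) also applies to $\tau_n$, with $n$ in place of $N$. Put $s=h_n/(2\bar f)$. By Hoeffding's inequality, the following hold with probability at least $1-De^{-a\sqrt n}$:

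- $|\tau_n-t^*|\le\min\{s,\delta_0\}$;
- $g_A^n(t^*+s)\le\alpha+h_n$ for every tight $A$;
- $g_A^n(t^*-\delta_0)>\alpha+h_n$ for every other $A$.

Together they imply (10).

If (10) holds at step $i$, then $\nu_i=\{k:C_k^i\le t^*\}$ unless some $C_k^i$ is within $2h_i$ of $t^*$. These exceptional events are independent, and their probabilities tend to zero. With probability at least $1-De^{-a\sqrt n}$, condition (10) holds at all steps $i>\varepsilon n/10$. The earlier steps affect $q^n$ by at most $\varepsilon/5$ in $\ell_1$ norm. Applying Hoeffding's inequality to the exceptional events and to the i.i.d. sets $\{k:C_k^i\le t^*\}$, we obtain
$$P(\text{step }n\text{ is not good})\le D(e^{-a\sqrt n}+e^{-am}).$$

Let $\Lambda$ be the largest value of $\min\{n,N-n+1\}$ over steps that are not good. A union bound gives $P(\Lambda\ge x)\le De^{-a\sqrt x}$, so $\mathbb E\Lambda\lesssim1$. The steps $\Lambda<n\le N-\Lambda$ are all good. We call them *middle steps*.

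Let $\Gamma(\delta)$ count the $\delta$-conflicted customers, and let $\Gamma'$ count the $n$ for which $X^n$ is $|\tau_n-t^*|$-conflicted. Let $\mathcal E$ be the event that (6) holds and
$$\Lambda\le\sqrt N,\qquad|\hat t-t^*|\le N^{-2/5},\qquad\Gamma'+\Gamma(N^{-2/5})\le N^{2/3}.$$
We claim that $P(\mathcal E^c)=o(1/N)$. Only the last condition needs comment. With probability $1-o(1/N)$, we have $|\tau_n-t^*|\le n^{-2/5}$ for all $n\ge\sqrt N$. Both counts are then at most $\sqrt N+\#\{n:X^n\text{ is }n^{-2/5}\text{-conflicted}\}$. The last term is a sum of independent indicators with mean $O(N^{3/5})$, so Hoeffding's inequality proves the claim.

Steps 2 to 4 take place on $\mathcal E$.

*Step 2: borderline customers reach their targets.* An ordinary customer at a middle step has $S_n=\{k:C_k^n\le t^*\}$, so $q_{S_n}\ge q_{\min}$ almost surely. The facility $k$ chosen from (8) therefore satisfies
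$$b_k^n\ge\mu_{\nu_nk}\ge m(q_{\min}-\varepsilon)/K\ge9\varepsilon m.\tag{12}$$
After this assignment it has at least $8\varepsilon m$ places left, while by (11) at most $\varepsilon m$ borderline customers remain.

Now consider any facility at the start of a middle step. If it has received an ordinary customer at an earlier middle step, the preceding observation, applied to the last such step, shows that it has room. If not, it has received at most $\Lambda+\varepsilon N$ customers, which is less than its quota. Thus every borderline customer at a middle step reaches its target. The total number of borderline customers is also at most $\Lambda+\varepsilon N<\min_kb_k$.

*Step 3: the artificial reward is nearly optimal.* This step is the compensated coupling of Vera & Banerjee (2021). We use a standard sensitivity property, proved in Section 6.7.

**Lemma 6.2.** *Let $\mu$ be optimal for a transportation problem with supplies $z$. If the supplies are changed to $z'\ge0$ with the same total, some optimal solution $\mu'$ satisfies $\|\mu'-\mu\|_\infty\le\|z'-z\|_1$.*

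Let $V_n$ be the largest total reward obtainable in hindsight from customers $n,\dots,N$ with quotas $b^n$, and let $V_{N+1}=0$. Exchanging the facilities of two customers shows that $V_n-w(\nu_n,Y^n)-V_{n+1}\le4$.

At a middle step, this difference is zero. For a borderline customer, an exchange that moves it to its target gains $2$ and loses at most $2$. For an ordinary customer, $\|Z^n-mq^n\|_1\le2\varepsilon m$. By (12) and Lemma 6.2, some optimal hindsight solution has positive flow from $\nu_n$ to $Y^n$. Since the transportation polytope is integral, so does some optimal integer solution.

Summing over $n$, the policy earns at least $V_1-8\Lambda$.

Let $\mathcal B$ and $\mathcal O$ index the borderline and ordinary customers. Sending every borderline customer to its target is feasible by Step 2. Applying max-flow min-cut to the remaining places gives $V_1\ge2|\mathcal B|+M^\circ$, where, for some set $A$,
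$$M^\circ=\#\{n\in\mathcal O:S_n\cap A\ne\emptyset\}+b(A^c)-\#\{n\in\mathcal B:k_n\notin A\}.$$
Borderline customers earn at most $2|\mathcal B|$. Hence at least $M^\circ-8\Lambda$ ordinary customers have $Y^n\in S_n$.

Let $|t-t^*|\le h_N/2$. At middle steps, ordinary customers satisfy $S_n=\{k:C_k^n\le t\}$, and borderline customers satisfy $Y^n=k_n$. There are at most $2\Lambda$ other steps. Allowing for them once in $M(t)$ and once in $M^\circ$ yields
$$M(t)\ge H_A(t)-\sum_{n\in\mathcal B}\ell_A(X^n,k_n,t)-12\Lambda.\tag{13}$$
The set $A$ must be tight. Otherwise, (6) and (13) would give
$$M(t^*-h_N/2)\ge r+\gamma N-2\varepsilon N-14\Lambda\ge r,$$
contradicting $\hat t>t^*-h_N/2$.

*Step 4: only conflicted customers contribute to (13).* Consider a borderline customer at a middle step. Suppose that, for every tight $B$, the function $I_B(X^n,\cdot)$ takes the same value at $\tau_n$, $t^*$ and $\hat t$. We show that $\ell_A(X^n,k_n,\hat t)=0$.

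If all these values are zero, then either every tight set or no tight set satisfies $C_B^n\le\tau_n$. In both cases, $k_n$ is the cheapest facility in $A_0$. Hence the loss equals $I_A(X^n,\hat t)=0$.

Otherwise, $C_{A_0}^n$ exceeds all three thresholds, so the family of tight $B$ with $C_B^n\le t$ is the same at all three. By Lemma 2.1, this nonempty family almost surely has a smallest member $B^*$. The target is the cheapest facility in $B^*$. Thus $C_{k_n}^n\le\hat t$, and $k_n\in A$ holds exactly when $C_A^n\le\hat t$. The loss is again zero.

Since $H_A(\hat t)\ge r$, we conclude that
$$M(\hat t)\ge r-12\Lambda-2\Gamma'-2\Gamma(|\hat t-t^*|).\tag{14}$$

*Step 5: from counts to quantiles.* Let $Q(t,s)$ count the customers with $t<C_{A_0}^n=C_{A_1}^n\le t+s$. On $\mathcal E$, for $s\le h_N/4$, any customer counted by $Q(\hat t,s)$ at a middle step is borderline and is assigned cost $C_{A_0}^n$. By (14),
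$$M(\hat t+s)\ge r-\Delta+Q(\hat t,s),\qquad\Delta=14\Lambda+2\Gamma'+2\Gamma(|\hat t-t^*|).$$

On $\mathcal E$, we have $\hat t=\hat t_B$ for some tight $B$. Fix a tight $B$, and condition only on $\hat t_B=t$, where $|t-t^*|\le N^{-2/5}$. The $N-i_B\ge N-r$ customers with $C_B>t$ are then i.i.d. with the law of $X$ given $C_B>t$. Since $C_{A_1}\le C_B\le C_{A_0}$, they include all customers counted by $Q(t,s)$. By (9), $Q(t,s)$ is binomial with mean at least $a'Ns$, for a constant $a'>0$.

Put $s_j=2j/(a'N)$ and $j^*=\lceil3N^{2/3}\rceil$, so that $s_{j^*}\le h_N/4$. Chernoff's bound and a union bound over $B$ give
$$P(T-\hat t>s_j,\ \mathcal E)\le P(\Delta>j,\ \mathcal E)+2^Ke^{-j/4},\qquad0\le j\le j^*.$$
On $\mathcal E$, we have $\Delta\le j^*$. Summing over $j$ shows that the regret is $O\big((1+\mathbb E[\Delta1_{\mathcal E}])/N\big)$.

At a regular level, $\Delta=14\Lambda$, which proves the first assertion. Now suppose $\kappa(\delta)\lesssim\delta^\beta$. Since $\tau_n$ is independent of $X^n$,
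$$\mathbb E\Gamma'=\sum_n\mathbb E\kappa(|\tau_n-t^*|)\lesssim\sum_{n\le N}n^{-\beta/2}\lesssim N^{1-\beta/2}.$$
Finally, $\Gamma(\delta)$ is binomial and increasing in $\delta$. By the Cauchy–Schwarz inequality and (5),
$$\mathbb E\big[\Gamma(|\hat t-t^*|)1_{\mathcal E}\big]\lesssim\sum_{j\ge1}\big(1+N\kappa(j/\sqrt N)\big)e^{-a(j-1)^2}\lesssim N^{1-\beta/2}.$$
This proves the second assertion. The third is the case $\beta=1$. ∎

### 6.3 Proof of Theorem 3.2

Let $\rho=2^K$, and choose $\lambda\ge4(\rho+2)$ with $K\exp(-2\lambda/(\rho+1)^2)\le1/4$. Set
$$\varepsilon_j=2^j\sqrt{\lambda/N},\qquad t_j=t^*+2\varepsilon_j/\underline f.$$
Let $j^*$ be the largest $j$ with $t_j\le t^*+\delta_0$, so that $4^{-j^*}\lesssim1/N$. For $j\le j^*$, equation (1) provides a plan $\pi_j$ with $P(c(X,Y)\le t_j)\ge\alpha+2\varepsilon_j$. In particular, $\varepsilon_j\le1/2$.

The policy runs in phases $j=0,1,\dots,j^*$. In phase $j$, it draws a proposal $\tilde Y^n$ from $\pi_j$ given $X^n$. It follows the proposal if there is room, and otherwise redirects the customer to any facility with room.

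It also maintains a score for each facility $k$. The score starts at $N\varepsilon_0=\lambda/\varepsilon_0$ and changes at step $n$ by
$$1\{c(X^n,\tilde Y^n)\le t_j\}-\alpha-\varepsilon_0-\rho\big(1\{\tilde Y^n=k\}-p_k\big).$$
Phase $j$ ends when some score falls below $\lambda/\varepsilon_{j+1}$. If phase $j^*$ ends, the remaining customers are assigned in any feasible way.

*Each phase is unlikely to end.* Increments are at least $-(\rho+2)$. By induction, all scores at the start of phase $j$ are at least $\lambda/\varepsilon_j-(\rho+2)\ge3\lambda/(4\varepsilon_j)$. For the phase to end, some score must drop by $\lambda/(4\varepsilon_j)$.

Within the phase, increments have conditional mean at least $\varepsilon_j$ and lie in an interval of length $\rho+1$. By Hoeffding's lemma, the exponential of $-8\varepsilon_j/(\rho+1)^2$ times a score is a supermartingale. The maximal inequality and the choice of $\lambda$ show that the phase ends with conditional probability at most $1/4$. Thus phase $j$ is reached with probability at most $4^{-j}$.

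*Few customers are redirected.* Let $\tilde N_k$ count the proposals to $k$, and put $e=\max_k(\tilde N_k-b_k)\ge0$. Order the facilities by the time they fill, and let $o_i$ count the proposals refused by the $i$th. Customers redirected into it were refused by facilities that filled earlier. Therefore $o_i\le e+\sum_{i'<i}o_{i'}$, and at most $(2^K-1)e\le\rho e$ customers are redirected.

*Conclusion.* Suppose phase $j\le j^*$ is in force after the last step. Every score is then at least $\lambda/\varepsilon_{j+1}\ge\rho+1$. Summing the increments, the number of proposals with cost at most $t_j$ is at least
$$\alpha N+1+\rho\max_k(\tilde N_k-Np_k+1)\ge r+\rho e.$$
Hence $T\le t_j$. It follows that
$$\mathbb E\min\{(T-t^*)^+,1\}\le\sum_{j\le j^*}4^{-j}\frac{2\varepsilon_j}{\underline f}+4^{-j^*-1}\lesssim N^{-1/2}.$$
By (5), also $\mathbb E\min\{|\hat t-t^*|,1\}\lesssim N^{-1/2}$, which completes the proof. ∎

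### 6.4 Proof of Theorem 4.1

The costs have bounded densities, and $t^*>0$. Remove from the interior of $\mathcal X$ the finitely many points lying on two of the circles $\|x-x_k\|_2=t^*$. The remaining open set $\Omega$ is connected.

Let $\phi(x)$ be a function of the set $\{k:c(x,k)\le t^*\}$ that is not almost everywhere constant on $\mathcal X$. Then some $z\in\Omega$ lies on exactly one circle, say that of facility $k$, with $\phi$ taking different values on its two sides near $z$. Otherwise, $\phi$ would be almost everywhere constant near every point of $\Omega$, and hence on $\Omega$. For $x$ near $z$ and $t$ near $t^*$, the indicators $1\{c(x,j)\le t\}$ with $j\ne k$ are constant.

First apply this to $\phi(x)=1\{c_A(x)\le t^*\}$ for tight $A$. Its mean lies in $(0,\alpha]$, so it is not constant. We obtain a neighborhood of $z$ on which $c_A=c(\cdot,k)$. Polar coordinates around $x_k$ show that the density of $C_A$ is bounded below near $t^*$. Thus Assumption A holds. Theorems 3.1 and 3.2 give the upper bounds, and Proposition 2.1 gives the lower bound at regular levels.

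At a critical level, apply the same observation to $\phi(x)=I_{A_1}(x,t^*)$. By Lemma 2.1, its mean is $p(A_1\setminus A_0)\in(0,1)$. For $x$ near $z$ and $t$ near $t^*$, the function $I_{A_1}(x,t)$ is therefore $1\{c(x,k)\le t\}$ or its complement. The points near $z$ with $|c(x,k)-t^*|<\delta$ have probability $\gtrsim\delta$. Hence $\kappa_W(\delta)\gtrsim\delta$ for small $\delta$, and Theorem 2.1 gives $R_N\gtrsim N^{-1/2}$. ∎

### 6.5 Proof of Theorem 4.2

For a grid point $y=(j-1)/K$, let $A(y)=\{j,\dots,K\}$. If $\hat F$ is the empirical distribution function, then
$$H_{A(y)}(t)=N\hat F(t-y)+\lfloor NG(y)\rfloor.$$
The minimum in (3) is attained by one of these sets, because $C_A$ depends only on the smallest element of $A$.

Put $\delta=N^{-1/2}$, $x^\circ=t^\circ-y^\circ$, $\varphi=F'(x^\circ)$ and $\zeta=\sqrt N(\hat F-F)(x^\circ)$. Since $1/K=o(N^{-1/4})$, we can choose grid points $y<y'$, both within $o(N^{-1/4})$ of $y^\circ$, with $(y'-y)/\delta\to\infty$. We claim that, uniformly for $|u|\le5$,
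$$N^{-1/2}\big(\tilde H(t^\circ+u\delta)-r\big)=\zeta+\varphi u+o_P(1)\qquad\text{for }\tilde H\in\{H_{A(y)},H_{A(y')},H\}.\tag{15}$$

For the first two functions, the interior minimum gives $F(t^\circ-y)+G(y)-\alpha=O((y-y^\circ)^2)=o(\delta)$, and likewise for $y'$. Now use the continuity of $F'$ and the asymptotic equicontinuity of $\sqrt N(\hat F-F)$ from Donsker's theorem. This also gives the upper bound for $H$.

For the lower bound, the Glivenko–Cantelli theorem and uniqueness of $y^\circ$ show that the grid point $\hat y$ attaining $H(t^\circ+u\delta)$ converges to $y^\circ$ in probability, uniformly in $u$. Expand at $\hat y$ in the same way, using $F(t^\circ-\hat y)+G(\hat y)\ge\alpha$. This proves (15).

Let $J_\pm=t^\circ\pm[\delta,5\delta]$. With probability tending to one, at least $\varphi\sqrt N/2$ customers in the first half satisfy $|X^n+y-t^\circ|<\delta$. For each of them, $1\{X^n+y\le t<X^n+y'\}$ equals $1$ on $J_+$ and $0$ on $J_-$. Apply (7) to the pair $A(y')\subseteq A(y)$. Either $L_{A(y)}\ge\varphi\sqrt N/4$ on $J_+$, or $L_{A(y')}\ge\varphi\sqrt N/4$ on $J_-$. The first-half assignments determine a sign $\sigma$ for which this happens.

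The first half's contribution to $\zeta$ is bounded in probability. The second half's contribution is independent of it and of $\sigma$, and has a nondegenerate normal limit. Therefore $u_0=-\zeta/\varphi$ satisfies $2\le\sigma u_0\le3$ with probability bounded away from zero.

On this event, apart from probability $o(1)$, equations (15) and (4) give $\hat t\le t^\circ+(u_0+1/10)\delta$ and
$$M\big(t^\circ+(u_0+1/5)\delta\big)-r\le\sqrt N\big(\varphi/5-\varphi/4+o_P(1)\big)<0.$$
Thus $T-\hat t\ge\delta/10$ with probability bounded away from zero, uniformly over policies. ∎

### 6.6 Proof of Lemma 6.1

For tight $A$, let $\xi_A=(H_A(t^*)-r)/\sqrt N$. Then $\xi=\xi'+\xi''+o(1)$, where $\xi'_A$ and $\xi''_A$ are the sums of $(\chi_A^n-\mathbb E\chi_A)/\sqrt N$ over the two halves. By Chebyshev's inequality, there is a constant $u$ such that $E=\{\|\xi'\|_\infty\le u-2\}$ has probability at least $3/4$.

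Choose constants $v$, $W>3$ and $v'$, in this order, so that
$$v=u+4\bar f+1,\qquad(W-1)\underline f/2>v+u,\qquad v'\min_kp_k>v+u+2\bar fW.$$
Given $B$ and $\sigma$, define $z_A=-\sigma v+v'p(A\triangle B)$ for tight $A$, and let
$$G_{B,\sigma}=\{\|\xi''-z\|_\infty<1\}.$$

The Gaussian limit of $\xi''$ may be singular, so we must check that $z$ lies in its support. Define a random variable $\phi$ that is constant on each of the four events
$$\{\chi_{A_0}=1\},\qquad\{\chi_{A_0}=0,\chi_B=1\},\qquad\{\chi_B=0,\chi_{A_1}=1\},\qquad\{\chi_{A_1}=0\}.$$
Give it the values $-v'$ and $v'$ on the second and third events. The first and fourth have positive probability, so their values can be chosen to make $\mathbb E\phi\chi_B=-\sigma v$ and $\mathbb E\phi=0$.

For tight $A$, we have $\phi\cdot(\chi_A-\chi_B)=v'|\chi_A-\chi_B|$. Lemma 2.1 therefore gives $z_A=\operatorname{Cov}(\phi,\chi_A)$. It follows that $z$ is orthogonal to the kernel of the covariance matrix of $(\chi_A)_{A\in\mathcal L}$. So $z$ lies in the range of that matrix, which is the support of the Gaussian limit. By the central limit theorem, $\liminf_NP(G_{B,\sigma})>0$.

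On $E\cap G_{B,\sigma}$, we have $\|\xi-z\|_\infty\le u$. For each fixed $s\ne0$ and tight $A$, Chebyshev's inequality gives, with probability tending to one,
$$\frac{H_A(t^*+s\delta)-H_A(t^*)}{s\sqrt N}\in[\underline f/2,\ 2\bar f].$$
Use this for $A=B$, with $s=2\sigma$ and $s=(W-1)\sigma$. The choices of $v$ and $W$ yield
$$\sigma\big(H_B(t^*+2\sigma\delta)-r\big)<0<\sigma\big(H_B(t^*+(W-1)\sigma\delta)-r\big).$$
Thus $\hat t_B$ lies in the required interval.

For every other tight $A$, taking $s=-W$ and using the choice of $v'$ gives $H_A(t^*-W\delta)>r$. The same holds for non-tight sets by (6). Hence $\hat t=\hat t_B$. ∎

### 6.7 Proof of Lemma 6.2

Among the optimal solutions for $z'$, choose $\mu'$ closest to $\mu$ in $\ell_1$ norm. Decompose the signed flow $\mu'-\mu$ into paths and cycles that agree with its sign on each edge.

Any cycle in this decomposition can be added to $\mu$, or subtracted from $\mu'$, without violating feasibility. Both solutions are optimal, so the cycle has zero reward. Subtracting it from $\mu'$ would then give a closer optimal solution. Hence there are no cycles.

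The paths carry total flow $\|z'-z\|_1/2$, which bounds the change on every edge. ∎
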